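\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf Normalized Gradient Descent Near Saddle Points:\\ Optimal Escape Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray, Swenson and Kar proved that continuous-time normalized gradient descent (NGD) spends time at most $(4+o(1))\sqrt\kappa\,r$ in a small ball of radius $r$ about a non-degenerate saddle point with condition number $\kappa$. This note determines the exact worst-case time to first order in $r$, for every $C^2$ objective on $\R^d$. The coefficient of $r$ is at most $\min\{2+\sqrt{\log\kappa},\sqrt{2d}\}$, and the constants are optimal. The result also covers non-isolated (Morse--Bott) saddle points. For convex--concave objectives, two further bounds are proved at every radius: (i) a dimension-free bound of order $\sqrt{\log\kappa}\,r$ in the strongly convex--concave case, where the optimal leading constant is $\sqrt2$, and (ii) a bound $C_d\,r$ that holds however degenerate the saddle point is. A dimension-free global convergence time follows as an application.
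\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ be of class $C^2$. Continuous-time gradient descent (GD),
\begin{equation}\label{GD}
\dot x=-\nabla f(x),
\end{equation}
can linger near a saddle point for an arbitrarily long time. Normalized gradient descent (NGD),
\begin{equation}\label{NGD}
\dot x=-\frac{\nabla f(x)}{\|\nabla f(x)\|},
\end{equation}
follows the same orbits at unit speed, so it can be delayed only by the length of the orbit.

Let $\tau(r)$ be the largest total time that a solution of \eqref{NGD} can spend within distance $r$ of a saddle point $x^*$. The main theorem of Murray, Swenson and Kar \cite{MSK} states that if $D^2f(x^*)$ is non-singular with condition number $\kappa$, then
\begin{equation}\label{old}
\tau(r)\le C\sqrt\kappa\,r\qquad\text{for each $C>4$ and all sufficiently small $r$.}
\end{equation}
They also suggested, and left open, a bound $C\sqrt d\,r$ with $C$ universal. We replace \eqref{old} by an optimal estimate, prove the suggested bound, and treat large balls and degenerate saddle points. Informally, the results are as follows.

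\textbf{Main Result 1} (Theorems \ref{thm:main}--\ref{thm:radius}): At a non-degenerate saddle point, and more generally at a Morse--Bott saddle point, $\tau(r)/r$ converges to an explicit function of the Hessian, and
\[
\lim_{r\to0}\frac{\tau(r)}r\le\min\big\{2+\sqrt{\log\kappa},\ \sqrt{2d}\big\}.
\]
The worst case for given $\kappa$ is $2$ when $\kappa=1$, and $\sqrt{\log\kappa}+o(1)$ as $\kappa\to\infty$. For $\kappa=10^6$, the coefficient in \eqref{old} exceeds $4000$, while ours is below $6$.

\textbf{Main Result 2} (Theorem \ref{thm:strong}): If $f$ is strongly convex in one group of variables and strongly concave in the other, then $\tau(r)\le2\sqrt{1+\log\kappa_r}\,r$ at every radius, where $\kappa_r$ is a condition number of $f$ on the ball. The function need not be close to a quadratic. For large $\kappa_r$ the optimal coefficient is $(\sqrt2+o(1))\sqrt{\log\kappa_r}$.

\textbf{Main Result 3} (Theorem \ref{thm:degenerate}): If $f$ is merely convex--concave, then $\tau(r)\le C_d\,r$ at every radius, with $C_d$ depending on the dimension alone. The Hessian may vanish at $x^*$. The same theorem shows that every bounded GD orbit of a convex--concave function has finite length.

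\textbf{Literature Review}: The flow \eqref{NGD} is due to Cort\'es \cite{Cortes}. Saddle-point escape for discrete algorithms is studied with added noise in \cite{Ge,Levy,Jin} and without it in \cite{Dixit}. Those works count iterations, whereas $\tau(r)$ is a worst-case arc length.

The work closest to Main Result 1 is that of Gupta, Balakrishnan and Ramdas \cite{GBR}. They showed that the worst-case path length of GD on a \emph{convex quadratic} has order $\min\{\sqrt d,\sqrt{\log\kappa}\}$. Applied to the two blocks of the Hessian, this already gives the order of $\tau(r)$ for an exactly quadratic saddle. Main Result 1 adds the optimal constants, the exact limit for non-quadratic $f$, and an explicit range of radii.

For non-quadratic strongly convex functions, the dimension-free bound in \cite{GBR} is $O(\sqrt\kappa)$. Bolte, Daniilidis, Ley and Mazet \cite[Sec.~4.1]{BDLM} used the integrability of $f-\min f$ along a convex gradient flow to bound its length up to time $T$ by $O(\sqrt{\log T})$. The upper bound in Main Result 2 adapts their idea to the two sides of a saddle point.

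Manselli and Pucci \cite{MP} bounded the length of gradient orbits of quasiconvex functions in terms of dimension and diameter. Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL} did the same for all self-contracted curves. Main Result 3 reduces the convex--concave case to their theorem, losing only a universal factor. It concerns descent in \emph{all} variables, not the descent--ascent flow usually paired with convex--concave functions, and we know of no earlier result of this kind. Length bounds at degenerate critical points are also available for polynomial and definable functions \cite{DK}, with constants that depend on the degree or on the function.

\textbf{Organization}: Definitions are collected in Section \ref{sec:prelim}, and Section \ref{sec:examples} gives two motivating examples. Section \ref{sec:local} states the local results and Section \ref{sec:cc} the convex--concave results. The global application is in Section \ref{sec:global}. Section \ref{sec:proofs} contains the proofs.

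\section{Preliminaries}\label{sec:prelim}
Throughout, $f\in C^2$ and $x^*$ is a critical point of $f$. Our notation is as follows.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is the natural logarithm.
\item $B_r(x)$ is the open ball, and $B_r=B_r(0)$.
\item $H=D^2f(x^*)$. Its positive, negative and null spectral subspaces are $E_+,E_-,E_0$, with orthogonal projections $P_+,P_-,P_0$. We put $d_\pm=\dim E_\pm$.
\item $A_+=H|_{E_+}$ and $A_-=-H|_{E_-}$; both are positive definite.
\item $\mu$ and $L$ are the smallest and largest moduli of the non-zero eigenvalues of $H$, and $\kappa=L/\mu$.
\end{itemize}

Solutions of \eqref{NGD} start at non-critical points and are taken on their maximal interval of existence. They are the arc-length reparametrizations of the non-constant solutions of \eqref{GD}; see \cite{MSK}.

\begin{definition}[Escape Time]
The escape time $\tau(r)$ is the supremum, over all solutions of \eqref{NGD}, of the Lebesgue measure of $\{t:x(t)\in B_r(x^*)\}$. An \emph{$r$-passage} is a non-constant solution $x:[0,T]\to\R^d$ of \eqref{GD} with $x(0),x(T)\in B_r(x^*)$.
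\end{definition}

A passage may leave the ball and return. Any compact set of times that an orbit spends in the ball lies within one passage. Hence \emph{an upper bound on the lengths of all $r$-passages is an upper bound on $\tau(r)$}.

\begin{definition}[Morse--Bott Saddle Point]
The point $x^*$ is a Morse--Bott saddle point if $d_+,d_-\ge1$ and, near $x^*$, the critical points of $f$ form a $C^1$ submanifold whose tangent space at $x^*$ is $E_0$.
\end{definition}

Non-degenerate saddle points are the case $E_0=\{0\}$. For a positive definite $A$, define
\begin{equation}\label{zeta}
\zeta(A)=\max_{\|a\|=1}\int_0^\infty\|Ae^{-tA}a\|\,dt,\qquad\text{and let}\qquad\Lambda(H)=\zeta(A_+)+\zeta(A_-).
\end{equation}
A block of dimension zero contributes $0$.

\section{Long Orbits Near Saddle Points: Examples and Intuition}\label{sec:examples}
The first example, which follows \cite{GBR}, shows where the logarithm comes from.

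\begin{example}\label{ex:scales}
Let $q>1$, $A=\diag(1,q,\dots,q^{n-1})$ and $a=n^{-1/2}(1,\dots,1)$. During the interval $[q^{-i-1/2},q^{-i+1/2}]$, the coordinate of $e^{-tA}a$ with eigenvalue $q^i$ changes by $n^{-1/2}(e^{-1/\sqrt q}-e^{-\sqrt q})$. These intervals do not overlap, so
\begin{equation}\label{scales}
\zeta(A)\ge\big(e^{-1/\sqrt q}-e^{-\sqrt q}\big)\sqrt n .
\end{equation}
\end{example}

Thus $n$ separated time scales produce length of order $\sqrt n$, and a condition number $\kappa$ leaves room for about $\log\kappa$ scales. At a saddle point this can happen once on the way in and once on the way out.

The second example shows that degenerate saddle points require some hypothesis.

\begin{example}\label{ex:infinite}
There is a smooth function on $\R^2$ with a bounded GD orbit of infinite length \cite[p.~14]{PdM}. Multiply it by a compactly supported cutoff equal to $1$ near the closure of that orbit. Then sum disjointly supported copies shrinking to the origin, with amplitudes decreasing so quickly that the sum $g$ is smooth and flat at $0$. The function $g(x_1,x_2)+x_3^2-x_4^2$ has an indefinite Hessian at $0$, but $\tau(r)=\infty$ for every $r$.
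\end{example}

\section{Optimal Escape From Saddle Points}\label{sec:local}
Our main theorem identifies the escape time to first order in $r$.

\begin{theorem}[Exact Escape Time]\label{thm:main}
Let $x^*$ be a non-degenerate, or more generally a Morse--Bott, saddle point of $f$. Then
\[
\lim_{r\to0}\frac{\tau(r)}r=\Lambda(H),\qquad
2\le\Lambda(H)\le\min\Big\{2+\sqrt{\log\kappa},\ \sqrt{d_+}+\sqrt{d_-}\Big\}.
\]
In particular, $\Lambda(H)\le\sqrt{2d}$. The limit is unchanged if, as in \cite{MSK}, orbits whose closure contains $x^*$ are excluded.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:sharp}
Let $H$ range over non-singular indefinite symmetric matrices.

\noindent(i) Let $W(\kappa)$ be the supremum of $\Lambda(H)$ over all dimensions and all $H$ with condition number at most $\kappa$. Then $W(\kappa)\ge\max\{2,\sqrt{\log\kappa}\}$, and $W(\kappa)-\sqrt{\log\kappa}\to0$ as $\kappa\to\infty$.

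\noindent(ii) For fixed $d_+$ and $d_-$, the supremum of $\Lambda(H)$ is $\sqrt{d_+}+\sqrt{d_-}$.

\noindent(iii) There is a universal $c>0$ such that, for all $d\ge2$ and $\kappa\ge1$, some $d\times d$ matrix $H$ with condition number at most $\kappa$ has $\Lambda(H)\ge c\min\{\sqrt d,\sqrt{1+\log\kappa}\}$.
\end{theorem}

In the non-degenerate case, the admissible radii can be given explicitly.

\begin{theorem}[Explicit Radius]\label{thm:radius}
Let $x^*$ be a non-degenerate critical point. If $\|D^2f-H\|\le\theta\mu$ on $B_{2r}(x^*)$ for some $0\le\theta<1/2$, then
\[
\tau(r)\le\frac{\Lambda(H)+2\theta}{1-\sqrt2\,\theta}\,r .
\]
In particular, if $d\ge2$ and $D^2f$ is $\rho$-Lipschitz in operator norm, then
\begin{equation}\label{explicit}
\tau(r)\le2\min\big\{2+\sqrt{\log\kappa},\sqrt{2d}\big\}\,r\qquad\text{for all }r\le\frac{\mu}{8\rho}.
\end{equation}
\end{theorem}

\begin{remark}[Proof Technique]
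Closeness of two curves does not control the difference of their lengths. We therefore linearize the equation for the \emph{velocity}. As in the Lyapunov--Perron method, its stable part is integrated forward and its unstable part backward. The resulting error is a small multiple of the length being estimated, and can be absorbed.
\end{remark}

\section{Large Balls and Degenerate Saddle Points}\label{sec:cc}
We now drop the comparison with a quadratic. Fix orthonormal coordinates $x=(u,v)\in\R^{n_1}\times\R^{n_2}$, where $n_1,n_2\ge1$.

\begin{definition}[Convex--Concave Function]
Let $\sigma\ge0$, and let $U\subset\R^{n_1}$ and $V\subset\R^{n_2}$ be convex. We call $f$ \emph{$\sigma$-convex--concave} on $U\times V$ if $f-\frac\sigma2\|u\|^2+\frac\sigma2\|v\|^2$ is convex in $u$ and concave in $v$ there. When $\sigma=0$ we omit it.
\end{definition}

Near a non-degenerate saddle point, this holds with some $\sigma>0$ for the splitting $E_+\oplus E_-$. The class also contains degenerate examples, such as $\phi(u)-\psi(v)+\ip u{Bv}$ with arbitrary convex $\phi,\psi$ and an arbitrary matrix $B$. For $x^*=(u^*,v^*)$, write
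\[
\Omega_r=\{(u,v):\|u-u^*\|\le4r,\ \|v-v^*\|\le4r\}.
\]

\begin{theorem}[Escape at Every Radius]\label{thm:strong}
Let $r,\sigma>0$ and let $f$ be $\sigma$-convex--concave on $\Omega_r$. Put
\[
\kappa_r=\frac2{\sigma r^2}\sup_{B_r(x^*)}|f-f(x^*)|.
\]
(i) For every $\e\in(0,1]$,
\[
\tau(r)\le\sqrt{2(1+\e)\big(1+\log(\kappa_r/\e)\big)}\;r .
\]
Hence $\tau(r)\le2\sqrt{1+\log\kappa_r}\,r$, and $\tau(r)\le(\sqrt2+o(1))\sqrt{\log\kappa_r}\,r$ as $\kappa_r\to\infty$.

\noindent(ii) For every $c<\sqrt2$ there are smooth examples, with arbitrarily large $\kappa_r$, in which $\tau(r)\ge c\sqrt{\log\kappa_r}\,r$.
\end{theorem}

We have $\kappa_r\ge1$, because $f(u,v^*)-f(x^*)\ge\frac\sigma2\|u-u^*\|^2$. If $\nabla f$ is $L'$-Lipschitz on the ball, then $\kappa_r\le L'/\sigma$.

For the case $\sigma=0$ we use a published result. A sequence $y_0,\dots,y_N$ in $\R^n$ is \emph{self-contracted} if $\|y_k-y_j\|\le\|y_k-y_i\|$ whenever $i\le j\le k$. Let $S_n\ge1$ be the least constant such that all such sequences satisfy
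\begin{equation}\label{SC}
\sum_{k=1}^N\|y_k-y_{k-1}\|\le S_n\operatorname{diam}\{y_0,\dots,y_N\}.
\end{equation}
By \cite[Thm.~3.3]{DDDL}, the length of a self-contracted curve in $\R^n$, continuous or not, is at most a dimensional constant times its diameter. Applying this to piecewise constant curves gives $S_n<\infty$.

\begin{theorem}[Escape From Degenerate Saddle Points]\label{thm:degenerate}
(i) Let $f$ be convex--concave on $U\times V$, and let $(u,v):[0,T]\to U\times V$ solve \eqref{GD}. Let $D_1$ and $D_2$ be the diameters of $u([0,T])$ and $v([0,T])$. Then the length of the solution is at most
\[
(5S_{n_1}+2)D_1+(5S_{n_2}+2)D_2 .
\]
(ii) If $f$ is convex--concave on $\Omega_r$, then $\tau(r)\le20\,(S_{n_1}+S_{n_2})\,r$.
\end{theorem}

\begin{remark}[Dependence on Dimension]
The constants in Theorem \ref{thm:degenerate} do not involve $f$. By Theorem \ref{thm:sharp}(ii) they must grow with the dimension. We do not determine their optimal growth, but any estimate of $S_n$ can be inserted directly.
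\end{remark}

\section{A Dimension-Free Global Convergence-Time Bound}\label{sec:global}
The global bound of \cite{MSK}, for orbits confined to a ball of radius $R$, contains the term $\sqrt\kappa\,(R+r)^d/r^{d-1}$. Under hypotheses of the same type, we remove the explicit dependence on $d$. We combine \eqref{explicit} with the standard device of counting saddle points by the decrease of $f$ (cf.\ \cite{Ge}).

\begin{assumption}\label{ass}
The function $f$ is bounded below, $d\ge2$, and $D^2f$ is $\rho$-Lipschitz. At every critical point, the eigenvalues of the Hessian have modulus at least $\bar\mu>0$, and its condition number is at most $\bar\kappa$. There are $\nu>0$ and $0<r\le\bar\mu/(8\rho)$ such that each $x$ with $\|\nabla f(x)\|\le\nu$ lies at distance less than $r$ from a critical point.
\end{assumption}

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold and put $\Delta=f(x_0)-\inf f$. The solution of \eqref{NGD} from $x_0$ reaches a critical point in time at most
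\[
\frac\Delta\nu+2\big(2+\sqrt{\log\bar\kappa}\big)\max\Big\{r,\frac\Delta{\bar\mu r}\Big\}.
\]
For almost every $x_0$, that point is a local minimum.
\end{corollary}

\section{Proofs of Main Results}\label{sec:proofs}
Whenever a single critical point is involved, we normalize $x^*=0$ and $f(0)=0$. Along \eqref{GD} we have $\frac d{dt}f(x)=-\|\dot x\|^2$, so $f$ decreases at rate $\|\nabla f\|$ per unit length.

\subsection{The Linear Flow}
\begin{lemma}\label{lem:linear}
Let $A$ be a positive definite $n\times n$ matrix with condition number at most $\kappa$, and let $0<\e<1$. Then
\[
1\le\zeta(A)\le\min\Big\{\sqrt n,\ \ 1+\tfrac12\sqrt{\log\kappa},\ \ \frac{\sqrt{\log(\kappa/\e^2)}}{2(1-\e)}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\|a\|=1$ and $y(t)=e^{-tA}a$. This curve joins $a$ to $0$, so its length is at least $1$. Its coordinates in an orthonormal eigenbasis are monotone, so its length is at most $\sum_i|a_i|\le\sqrt n$.

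Put $N=\|y\|^2$ and $\lambda=\ip{Ay}y/N$. Differentiation gives
\[
\dot N=-2\lambda N,\qquad\dot\lambda=2\lambda^2-2\|Ay\|^2/N\le0,
\]
where the sign follows from the Cauchy--Schwarz inequality. Consequently
\begin{equation}\label{identity}
\|Ay\|^2=\frac14|\dot N|\Big(\frac{|\dot N|}N+\frac{|\dot\lambda|}\lambda\Big).
\end{equation}
The function $N$ decreases from $1$ to $0$. The function $\lambda$ is monotone and lies between the extreme eigenvalues of $A$, so $\int_0^\infty|\dot\lambda|/\lambda\le\log\kappa$. By \eqref{identity} and Cauchy--Schwarz,
\[
\int_0^\infty\|Ay\|\le\int_0^\infty\frac{|\dot N|}{2\sqrt N}+\frac12\int_0^\infty\sqrt{|\dot N|\,\frac{|\dot\lambda|}\lambda}\le1+\frac12\sqrt{\log\kappa}.
\]
Finally, stop the curve when $N=\e^2$. By \eqref{identity} and Cauchy--Schwarz, its length up to that time is at most $\frac12\sqrt{\log(\kappa/\e^2)}$. The remaining length is at most $\e\zeta(A)$. Maximizing over $a$ and rearranging gives the last bound.
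\end{proof}

\subsection{The Local Escape Time}
The upper bounds in Theorems \ref{thm:main} and \ref{thm:radius} both rest on the next estimate.

\begin{proposition}\label{prop:velocity}
Let $0<r\le R$ and $\theta,\eta\ge0$, with $\sqrt2\theta+\eta<1$. Suppose that $\|D^2f-H\|\le\theta\mu$ and $\|P_0\nabla f\|\le\eta\|\nabla f\|$ on $B_R$. Then every $r$-passage contained in $B_R$ has length
\[
\ell\le\frac{\Lambda(H)+2\theta}{1-\sqrt2\theta-\eta}\,r .
\]
\end{proposition}

\begin{proof}
Let $p(t)=\nabla f(x(t))$, so that $\ell=\int_0^T\|p\|<\infty$. Then
\[
\dot p=-D^2f(x)p=-Hp+\xi,\qquad\|\xi\|\le\theta\mu\|p\|.
\]
Write $p_\pm=P_\pm p$ and $\xi_\pm=P_\pm\xi$. Variation of constants gives
\begin{align*}
p_+(t)&=e^{-tA_+}p_+(0)+\int_0^te^{-(t-s)A_+}\xi_+(s)\,ds,\\
p_-(t)&=e^{-(T-t)A_-}p_-(T)-\int_t^Te^{-(s-t)A_-}\xi_-(s)\,ds .
\end{align*}
At $t=0$ and $t=T$ we have $\|x\|<r$, and therefore $\|p-Hx\|\le\theta\mu r$. Using \eqref{zeta}, the bound $\|e^{-tA_\pm}\|\le e^{-\mu t}$ and Fubini's theorem, we obtain
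\[
\int_0^T\|p_\pm\|\le\zeta(A_\pm)\,r+\theta r+\frac1\mu\int_0^T\|\xi_\pm\| .
\]
Now $\|\xi_+\|+\|\xi_-\|\le\sqrt2\theta\mu\|p\|$ and $\|p\|\le\|p_+\|+\|p_-\|+\eta\|p\|$. Hence $\ell\le(\Lambda(H)+2\theta)r+(\sqrt2\theta+\eta)\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $\Lambda(H)$ follow from Lemma \ref{lem:linear}. It remains to compute the limit.

\emph{Upper bound.} Fix $0<\theta<1/4$, and choose $R_0$ with $\|D^2f-H\|\le\theta\mu$ on $B_{R_0}$. Near $0$, the critical set is a $C^1$ graph over $E_0$, and $f$ vanishes on it by the chain rule. So there is $R\in(0,R_0]$ such that each $x\in B_R$ has an associated critical point $\pi(x)\in B_{R_0}$ with $f(\pi(x))=0$ and $y:=x-\pi(x)\perp E_0$. (In the non-degenerate case, $\pi(x)=0$.)

Taylor's formula at $\pi(x)$ gives $\|\nabla f(x)-Hy\|\le\theta\mu\|y\|$ and $|f(x)|\le L\|y\|^2$. Also $\|Hy\|\ge\mu\|y\|$ and $P_0Hy=0$. Thus, on $B_R$,
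\begin{equation}\label{MB}
\|P_0\nabla f\|\le\frac\theta{1-\theta}\|\nabla f\|,\qquad\|\nabla f\|\ge c\sqrt{|f|},\quad\text{where }c=\frac{(1-\theta)\mu}{\sqrt L}.
\end{equation}
The second inequality is the known \L ojasiewicz inequality for Morse--Bott functions; cf.\ \cite{Feehan}.

Let $r<R$. We have $|f|\le Lr^2$ on $B_r$, and by monotonicity the same holds along every $r$-passage. Using the value of $f$ as a parameter, any subarc of a passage that lies in $B_R$ has length at most
\[
\int_{-Lr^2}^{Lr^2}\frac{ds}{c\sqrt{|s|}}=\frac{4\sqrt L}c\,r .
\]
For small $r$ this is less than $R-r$, so no $r$-passage reaches $\partial B_R$. Apply Proposition \ref{prop:velocity} with $\eta=\theta/(1-\theta)$. Letting $r\to0$ and then $\theta\to0$ gives $\limsup_{r\to0}\tau(r)/r\le\Lambda(H)$.

\emph{Lower bound.} Let $a_\pm\in E_\pm$ attain the maxima in \eqref{zeta}, and fix $0<\beta<1$. The curve
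\[
z(t)=\beta e^{-tA_+}a_++\beta e^{-(T-t)A_-}a_-,\qquad0\le t\le T,
\]
solves $\dot z=-Hz$. For large $T$ we have $\|z\|^2\le\beta^2(1+e^{-\mu T})<1$ and $\ip{z(T)}{Hz(T)}<0$. The length of $z$ is at least
\[
\int_0^{T/2}\|P_+\dot z\|+\int_{T/2}^T\|P_-\dot z\|,
\]
which tends to $\beta\Lambda(H)$ as $T\to\infty$.

Fix a large $T$. As $r\to0$, the vector fields $y\mapsto-r^{-1}\nabla f(ry)$ converge to $y\mapsto-Hy$ uniformly on $B_1$. By Gronwall's inequality, their integral curves $z_r$ starting at $z(0)$ converge to $z$ in $C^1([0,T])$. For small $r$, the curve $rz_r$ is therefore a solution of \eqref{GD} inside $B_r$, and its length divided by $r$ tends to the length of $z$. Moreover $f(rz_r(T))<0$ for small $r$, so the closure of its forward orbit does not contain $0$. Letting $T\to\infty$ and $\beta\to1$ gives $\liminf_{r\to0}\tau(r)/r\ge\Lambda(H)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
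(i) Lemma \ref{lem:linear} gives $W\ge2$. With $\e=1/\log\kappa$, it also gives, for large $\kappa$,
\[
W(\kappa)\le\frac{\sqrt{\log\kappa+2\log\log\kappa}}{1-1/\log\kappa}=\sqrt{\log\kappa}+o(1).
\]
For the lower bound let $\kappa>1$. Take $A_n=\diag(\kappa^{i/n})_{i=0}^n$ and $a_n=(n+1)^{-1/2}(1,\dots,1)$. The function $G(s)=(1+2s)e^{-2s}$ decreases from $1$ to $0$ on $[0,\infty)$. For each $t>0$, convergence of Riemann sums yields
\[
\|A_ne^{-tA_n}a_n\|^2\longrightarrow\frac1{\log\kappa}\int_1^\kappa\lambda e^{-2\lambda t}\,d\lambda=\frac{G(t)-G(\kappa t)}{4t^2\log\kappa}.
\]
By Fatou's lemma, the inequality $\sqrt s\ge s$ on $[0,1]$, and Frullani's integral,
\[
\liminf_{n\to\infty}\zeta(A_n)\ge\frac1{2\sqrt{\log\kappa}}\int_0^\infty\frac{G(t)-G(\kappa t)}t\,dt=\frac12\sqrt{\log\kappa}.
\]
Now take $H=\diag(A_n,-A_n)$.

(ii) The upper bound is in Theorem \ref{thm:main}. For the lower bound, use Example \ref{ex:scales} in both blocks and let $q\to\infty$.

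(iii) Use Example \ref{ex:scales} for $A_+$, with $q=4$ and $n=\min\{d-1,\,1+\lfloor\log_4\kappa\rfloor\}$. Set the other $d-n$ eigenvalues equal to $-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
We show that every $r$-passage stays in $B_{2r}$; Proposition \ref{prop:velocity} with $\eta=0$ then applies. On the closure of $B_{2r}$, Taylor's formula gives
\[
\|\nabla f(x)\|\ge(1-\theta)\mu\|x\|,\qquad|\ip x{\nabla f(x)}-2f(x)|\le2\theta\mu\|x\|^2 .
\]
Suppose a passage meets $\partial B_{2r}$ at some time. Let $t_1$ be the last earlier time, and $t_2$ the first later time, at which $\|x\|=r$. Then $\ip x{\nabla f(x)}\le0$ at $t_1$ and $\ip x{\nabla f(x)}\ge0$ at $t_2$. Hence $f(x(t_1))-f(x(t_2))\le2\theta\mu r^2$.

Between these times the curve crosses the annulus $r\le\|x\|\le2r$ twice, so $f$ drops by at least $2(1-\theta)\mu r^2$. This contradicts $\theta<1/2$.

For \eqref{explicit}, take $\theta=1/4$ and $M=\min\{2+\sqrt{\log\kappa},\sqrt{2d}\}\ge2$. Lemma \ref{lem:linear} gives $\Lambda(H)\le M$, and $(M+\frac12)/(1-\frac{\sqrt2}4)\le2M$.
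\end{proof}

\subsection{Convex--Concave Objectives}
Let $f$ be $\sigma$-convex--concave on $U\times V$, and let $x=(u,v)$ and $x'=(u',v')$ lie in this set. Bound $f(u',v)$ from below by convexity at $x$, and from above by concavity at $x'$. This gives
\begin{equation}\label{two}
f(x)-f(x')\le\ip{\nabla_uf(x)}{u-u'}+\ip{\nabla_vf(x')}{v-v'}-\frac\sigma2\|x-x'\|^2 .
\end{equation}
Adding the same inequality with $x$ and $x'$ exchanged gives the classical monotonicity relation \cite{Rock}
\[
\ip{\nabla_uf(x)-\nabla_uf(x')}{u-u'}-\ip{\nabla_vf(x)-\nabla_vf(x')}{v-v'}\ge0 .
\]
Put $Q(u,v)=\|v\|^2-\|u\|^2$. For two solutions of \eqref{GD} in $U\times V$, the left-hand side above equals $\frac12\frac d{dt}Q(x-x')$. Therefore
\begin{equation}\label{cone}
t\mapsto Q\big(x(t)-x'(t)\big)\quad\text{is non-decreasing.}
\end{equation}
Taking $x'(t)=x(t+h)$, dividing by $h^2$ and letting $h\to0$ shows that
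\begin{equation}\label{cone2}
t\mapsto Q(\dot x(t))\quad\text{is non-decreasing.}
\end{equation}

We will use the following \emph{reversal symmetry}. The curve $x(T-t)$ solves \eqref{GD} for $-f$, and $-f$ is $\sigma$-convex--concave with the roles of $u$ and $v$ exchanged.

Call a solution of \eqref{GD} on $[0,T]$ \emph{incoming} if $x(0)\in B_r$ and $f(x(T))\ge0$. Call it \emph{outgoing} if its reversal is incoming for $-f$. Since $f$ decreases, every $r$-passage consists of an incoming arc followed by an outgoing arc, one of which may be absent.

\begin{lemma}\label{lem:in}
Let $\sigma\ge0$, let $f$ be $\sigma$-convex--concave on $\Omega_r$, and put $w(t)=\int_0^te^{\sigma s}ds$. Every incoming arc stays in $\Omega_r$ and satisfies
\begin{equation}\label{energy}
\|u(t)\|\le r,\qquad\int_0^Tw(t)\|\dot x(t)\|^2\,dt\le\frac{r^2}2 .
\end{equation}
Along every $r$-passage, $\|u\|\le\sqrt2\,r$ and $\|v\|\le\sqrt2\,r$.
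\end{lemma}

\begin{proof}
Let $T'\le T$ be maximal with $x([0,T'])\subset\Omega_r$. By \eqref{two} with $x'=0$,
\[
\frac d{dt}\Big(\frac12e^{\sigma t}\|u\|^2\Big)=e^{\sigma t}\Big(\frac\sigma2\|u\|^2-\ip{\nabla_uf(x)}u\Big)\le-e^{\sigma t}f(x)\le0
\]
on $[0,T']$. Hence $\|u\|\le r$ there. Integrating by parts,
\[
\int_0^{T'}w\|\dot x\|^2=-w(T')f(x(T'))+\int_0^{T'}e^{\sigma t}f(x)\le\frac{r^2}2 .
\]
Let $h=T'/2$. Since $w(t)\ge t$, Cauchy--Schwarz gives
\[
\|x(2h)-x(h)\|^2\le h\int_h^{2h}\|\dot x\|^2\le\frac{r^2}2 .
\]
Applying \eqref{cone} to $x(\cdot+h)$ and $x(\cdot)$, we get $Q(x(h)-x(0))\le Q(x(2h)-x(h))\le r^2/2$. Thus $\|v(h)-v(0)\|^2\le4r^2+r^2/2$, and
\[
\|v(T')\|\le r+\frac{3r}{\sqrt2}+\frac r{\sqrt2}<4r .
\]
So $x(T')$ is interior to $\Omega_r$, which forces $T'=T$. This proves \eqref{energy}.

By reversal symmetry, outgoing arcs stay in $\Omega_r$ and satisfy $\|v\|\le r$. A whole passage therefore lies in $\Omega_r$, with $\min\{\|u\|,\|v\|\}\le r$ throughout. By \eqref{cone} with $x'\equiv0$, the value $Q(x(t))$ lies between its values at the endpoints, so $|Q(x(t))|\le r^2$. The last assertion follows.
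\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
(i) On an incoming arc, $\int_0^T\|\dot x\|^2\le f(x(0))\le\kappa_r\sigma r^2/2$. Put $\delta=\e/\kappa_r\in(0,1]$. Together with \eqref{energy}, this gives
\[
\int_0^T\Big(w+\frac\delta\sigma\Big)\|\dot x\|^2\le\frac{1+\e}2\,r^2 .
\]
On the other hand,
\[
\int_0^\infty\frac{dt}{w+\delta/\sigma}=\int_0^\infty\frac{ds}{e^s-1+\delta}=\frac{\log(1/\delta)}{1-\delta}\le1+\log\frac1\delta,
\]
where the quotient is read as $1$ when $\delta=1$. By Cauchy--Schwarz, the arc has length at most $r\sqrt{\frac{1+\e}2(1+\log\frac1\delta)}$. The same holds for outgoing arcs, and adding the two bounds proves the inequality. Its two consequences follow by taking $\e=1$ and $\e=1/\log\kappa_r$.

(ii) We construct a long subgradient curve of a norm and then smooth the norm. Fix $q>1$, put $\beta=1-1/q$, and let $n$ be large. Put $t_k=q^k$ for $0\le k\le n$. Define $b_i>0$ by $\sum_{i=1}^kb_i^2=t_k^2$ for $1\le k\le n$. The norm $h(u)=\max_i|u_i|/b_i$ on $\R^n$ is $K$-Lipschitz, where $K=(q^2-1)^{-1/2}$.

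Let $m$ be the continuous function on $[1,t_n]$ with $m(t_n)=0$ and slope $-t_k^{-2}$ on $(t_{k-1},t_k)$. Define a curve $z$ by $z_i(t)=b_i\,m(\max\{t,t_{i-1}\})$. On $(t_{k-1},t_k)$ we have $h(z)=m$, with the maximum attained at the indices $i\le k$. Hence
\[
-\dot z=\sum_{i\le k}\frac{b_i^2}{t_k^2}\,\frac{e_i}{b_i}\in\partial h(z),\qquad\|\dot z\|=\frac1{t_k},\qquad\frac d{dt}\|z\|^2=-2m .
\]
So $z$ consists of $n$ straight segments of length $\beta$ and ends at $0$. Moreover,
\[
\|z(1)\|^2=2\int_1^{t_n}m\,dt=2\int_1^{t_n}(t-1)|\dot m|\,dt\le2n\beta .
\]

Set $r=\sqrt{2n\beta}+1$ and $\sigma=q^{-n}n^{-4}$. Mollify $h$ with a non-negative even kernel to obtain $\tilde h$ with $|\tilde h-h|\le\sigma r^2/2$, and put $\phi=\tilde h+\frac\sigma2\|\cdot\|^2$. Then $\phi$ is smooth, even and $\sigma$-strongly convex, and $|\phi-h|\le\sigma r^2$ on $B_r$.

Let $\dot y=-\nabla\phi(y)$ with $y(1)=z(1)$. Both $\|y\|$ and $\|z\|$ are non-increasing, so both curves stay in $B_r$. By convexity, for almost every $t\in[1,t_n]$,
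\[
\frac12\frac d{dt}\|y-z\|^2\le\phi(z)-\phi(y)+h(y)-h(z)\le2\sigma r^2 .
\]
Thus $\|y-z\|\le2r/n^2$ on $[1,t_n]$. Comparing the curves at the times $t_k$ shows that $y$ has length at least $n\beta-4r/n$ on this interval. Also, $\|y(t_n)\|<1$ for large $n$.

The function $f(u,v)=\phi(u)-\phi(v)$ is $\sigma$-convex--concave on $\R^{2n}$, with a critical point at $0$. The curve $(y(t),y(2t_n-t))$, $1\le t\le2t_n-1$, solves \eqref{GD}. Its norm is at most $\|y(1)\|+\|y(t_n)\|<r$, and its length is at least $2(n\beta-4r/n)$. Furthermore, $|f|\le Kr+2\sigma r^2$ on $B_r$. As $n\to\infty$, we conclude that
\[
\tau(r)/r\ge(1-o(1))\sqrt{2n\beta},\qquad\log\kappa_r\le(1+o(1))\,n\log q .
\]
The first inequality and part (i) force $\kappa_r\to\infty$. Since $\beta/\log q\to1$ as $q\to1$, the claim follows.
\end{proof}

The idea of the next proof is to look at the orbit only when its speed reaches a new minimum. Along those times, the convex variable $u$ turns out to be self-contracted.

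\begin{proof}[Proof of Theorem \ref{thm:degenerate}]
(i) We may assume that the solution is non-constant. Its speed $g=\|\dot x\|$ is then continuous and positive. Write $\ell(s,t)=\int_s^tg$. For $s\le t$, inequality \eqref{two} reads
\begin{equation}\label{chord}
\int_s^tg^2\le\ip{\dot u(s)}{u(t)-u(s)}+\ip{\dot v(t)}{v(t)-v(s)} .
\end{equation}
Let $g$ attain its minimum $m>0$ at $t_*$. Let $a$ and $b$ be the first and last times at which $g\le2m$, so that $a\le t_*\le b$.

\emph{The middle part.} By \eqref{chord}, $m\,\ell(a,b)\le2m(D_1+D_2)$. Hence $\ell(a,b)\le2(D_1+D_2)$.

\emph{The initial part.} Suppose $a>0$, so that $g(0)>2m$. Fix $K>1$ and choose levels
\[
g(0)=c_0>c_1>\dots>c_N=2m\qquad\text{with }c_{k-1}\le Kc_k .
\]
Let $t_k$ be the first time at which $g=c_k$. Then $0=t_0<\dots<t_N=a$, and $g\ge c_k$ on $[0,t_k]$.

Since $t_k\le t_*$, \eqref{cone2} gives $Q(\dot x(t_k))\le Q(\dot x(t_*))\le m^2\le c_k^2/4$. Therefore
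\[
\|\dot v(t_k)\|^2=\frac12\big(c_k^2+Q(\dot x(t_k))\big)\le\frac58c_k^2\le\Big(\frac45c_k\Big)^2 .
\]
Take $t=t_k$ and $s\le t_k$ in \eqref{chord}. The left-hand side is at least $c_k\ell(s,t_k)$, and the last term is at most $\frac45c_k\ell(s,t_k)$. Thus
\begin{equation}\label{record}
\frac{c_k}5\,\ell(s,t_k)\le\ip{\dot u(s)}{u(t_k)-u(s)}=-\frac12\frac d{ds}\|u(t_k)-u(s)\|^2 .
\end{equation}

We use \eqref{record} twice. First, it shows that $s\mapsto\|u(t_k)-u(s)\|$ is non-increasing on $[0,t_k]$ for each $k$. So $u(t_0),\dots,u(t_N)$ is self-contracted. Second, at $s=t_{k-1}$ we have $\|\dot u(s)\|\le c_{k-1}\le Kc_k$, and it gives
\[
\ell(t_{k-1},t_k)\le5K\|u(t_k)-u(t_{k-1})\| .
\]
Sum over $k$, apply \eqref{SC}, and let $K\to1$. The result is $\ell(0,a)\le5S_{n_1}D_1$, which also holds when $a=0$.

\emph{The final part.} Reversal symmetry gives $\ell(b,T)\le5S_{n_2}D_2$. Adding the three estimates proves (i).

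(ii) By Lemma \ref{lem:in}, every $r$-passage lies in $\Omega_r$ and has $D_1,D_2\le2\sqrt2\,r$. Since $S_n\ge1$, part (i) bounds its length by $14\sqrt2\,(S_{n_1}+S_{n_2})r\le20(S_{n_1}+S_{n_2})r$.
\end{proof}

\subsection{The Global Bound}
\begin{proof}[Proof of Corollary \ref{cor}]
At distance $s$ from a critical point, $\|\nabla f\|\ge\bar\mu s-\rho s^2/2$. Distinct critical points are therefore at least $2\bar\mu/\rho\ge16r$ apart. For $s\le2r$ we have $\|\nabla f\|\ge\frac78\bar\mu s$, so crossing the annulus $r\le s\le2r$ lowers $f$ by at least $\frac{21}{16}\bar\mu r^2$.

If the orbit meets the $r$-balls of two or more critical points, it crosses the annulus around each of them, and these annuli are disjoint. It thus meets at most $\max\{1,\Delta/(\bar\mu r^2)\}$ such balls. The time spent in each is bounded by \eqref{explicit}. Outside these balls $f$ decreases at rate at least $\nu$, which accounts for time at most $\Delta/\nu$.

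This gives the stated bound on the maximal interval of existence. Having unit speed, the solution converges at the end of that interval, and by maximality its limit is a critical point. The limit is not a local maximum, since $f$ strictly decreases along the orbit. Finally, the non-convergence theorem of \cite{MSK} states that, when all saddle points are non-degenerate, the initial conditions leading to a saddle point form a Lebesgue null set.
\end{proof}

\end{document}
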